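# Hotelling's $T^2$-test for symmetric errors in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that in high dimension the classical chi-square critical values are valid, for every sample size, when the errors are only independent and symmetric. Let $\varepsilon$ be a vector of independent random signs. There is an absolute constant $C_0$ such that $P(\varepsilon'A\varepsilon\ge x)\le P(\chi^2_d\ge x)$ for every orthogonal projection $A$ of rank $d\ge C_0$ and every $x\ge d+C_0$. In this range the factor $2e^3/9$ in Pinelis's inequality can thus be replaced by $1$. The threshold is optimal apart from the value of $C_0$, which we do not compute. For an arbitrary nonnegative definite $A$ of effective rank $r\ge C_0$, the Gaussian quadratic form gives valid critical values at all levels from $e^{-cr}$ to $1/2-O(r^{-1/2})$.

## 1. Introduction

Székely [12] asked how much the critical values of Student's test must be raised when normality is dropped, and considered two models. For Gaussian scale mixtures they need not be raised at all beyond the threshold $\sqrt3$; see also Bakirov and Székely [1]. For general symmetric errors, the model of Efron [7], there is no such threshold. The jumps of the binomial distribution take its tail above the normal tail at arbitrarily large arguments. Bentkus and Dzindzalieva [2] found the largest possible ratio of the two tails, $3.178\ldots$, and Pinelis [10] proved that the worst ratio tends to $1$ in the far tail.

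We prove that for vector observations of high dimension, symmetry alone produces a threshold.

Let $X_i=\mu+\xi_i$, $1\le i\le n$, where the errors $\xi_i\in\mathbb R^d$ are independent and $\xi_i$ has the same law as $-\xi_i$. They need not be identically distributed or have moments. Hotelling's statistic is $T^2=(n-1)Q/(n-Q)$, where
$$Q=\Big(\sum\xi_i\Big)'\Big(\sum\xi_i\xi_i'\Big)^{+}\Big(\sum\xi_i\Big)$$
and $+$ denotes the Moore–Penrose inverse. Let $A$ be the projection onto the column space of the matrix with rows $\xi_i'$. As Eaton and Efron [6] observed, $Q$ has the law of $\varepsilon'A\varepsilon$, where $\varepsilon$ is an independent vector of independent fair signs. For a fixed projection of rank $d$, Pinelis [9] proved
$$P(\varepsilon'A\varepsilon\ge x)\le\frac{2e^3}{9}\,P(\chi_d^2\ge x).\tag{1.1}$$
This bounds the necessary increase of the critical values. It does not say whether any increase is necessary.

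Two effects compete. Signs give $\varepsilon'A\varepsilon$ a smaller variance than normal variables do, but they also make it discrete. Bentkus and Götze [3] showed that for quadratic forms of i.i.d. sums in dimension at least nine, the total error of the Gaussian approximation is $O(1/n)$. Both effects can have this order. We need the *sign* of their sum, uniformly in $A$ and $x$.

Section 2 states the results, and Section 3 contains the estimates of characteristic functions. Section 4 treats general matrices. Section 5 treats the rest of the tail for projections.

## 2. Symmetric errors: the Gaussian critical values

Let $Z$ be a standard normal vector. For a nonzero nonnegative definite matrix $A$ with operator norm $\|A\|$, define the effective rank $r(A)=\operatorname{tr}A^2/\|A\|^2$. There are absolute constants $C_0,c_0>0$ for which the following two theorems hold.

**Theorem 2.1.** *If $A$ is nonnegative definite and $r(A)\ge C_0$, then*
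$$P(\varepsilon'A\varepsilon\ge x)\le P(Z'AZ\ge x)\qquad\text{for}\quad C_0\le\frac{x-\operatorname{tr}A}{\|A\|}\le c_0\,r(A).$$

**Theorem 2.2.** *If $A$ is an orthogonal projection of rank $d\ge C_0$, then*
$$P(\varepsilon'A\varepsilon\ge x)\le P(\chi^2_d\ge x)\qquad\text{for all }x\ge d+C_0.\tag{2.1}$$

Neither theorem assumes that the entries of $A$ are small, or that $n$ is large compared with $d$.

**Corollary 1.** *Let $d\ge C_0$ and $0<\alpha\le P(\chi_d^2\ge d+C_0)=1/2-O(d^{-1/2})$. For every $n$ and all independent symmetric errors,*
$$P(Q\ge\chi^2_{d,\alpha})\le\alpha,$$
*where $\chi^2_{d,\alpha}$ is the upper $\alpha$-quantile of $\chi^2_d$. No smaller critical value for $Q$ works for all $n$.*

*Proof.* Condition on $A$. If its rank $d'$ is less than $d$, replace it by $A\oplus I_{d-d'}$. Optimality follows by taking i.i.d. normal errors and letting $n\to\infty$. □

This includes normal errors with arbitrary unequal covariance matrices, and their scale mixtures.

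For errors in a Hilbert space, let $A=(\langle\xi_i,\xi_j\rangle)$. Let $q_\alpha(A)$ be the upper $\alpha$-quantile of $Z'AZ$ given $A$, that is, the critical value of the Gaussian multiplier bootstrap. Put $r(0)=0$.

**Corollary 2.** *For every $0<\alpha<1/2$ there is an $r_\alpha$ such that, for all $n$ and all independent symmetric errors,*
$$P\Big\{\Big\|\sum\xi_i\Big\|^2\ge q_\alpha(A),\ r(A)\ge r_\alpha\Big\}\le\alpha .$$

*Proof.* Changing the signs of the errors does not change the eigenvalues of $A$. By the central limit theorem, $(q_\alpha(A)-\operatorname{tr}A)/\|A\|\sim\Phi^{-1}(1-\alpha)\sqrt{2r(A)}$ as $r(A)\to\infty$. Apply Theorem 2.1 conditionally. □

**Remark 1.** The constant $C_0$ cannot be less than $10$. Let $\varepsilon'A\varepsilon$ be a sum of $d$ independent copies of $(\varepsilon_1+\dots+\varepsilon_k)^2/k$, with $k$ odd. Let $f_d$ be the $\chi^2_d$ density. The Edgeworth expansion for smooth test functions gives
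$$k\{P(\varepsilon'A\varepsilon\ge x)-P(\chi_d^2\ge x)\}\to-\frac{x(x-d-2)}{2(d+2)}f_d(x)$$
in the sense of distributions on $(0,\infty)$. The sign changes at $d+2$, the counterpart of Székely's $(\sqrt3)^2$.

The statistic also lies on a lattice of span $8/k$. If (2.1) holds for $x\ge x_0$, apply it at the next lattice point above $x$ and average. The limit is then at most $-4f_d(x)$ for $x>x_0$. Hence $x_0(x_0-d-2)\ge8(d+2)$, and $x_0\ge d+10-O(1/d)$.

**Remark 2.** Our proofs do not give a numerical value of $C_0$, and they say nothing about small dimensions. We do not know whether the upper restriction on $x$ in Theorem 2.1 can be removed.

## 3. Quadratic forms in coin flipping variables

From now on $\|A\|=1$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are absolute. We take $r=\operatorname{tr}A^2$ larger than an absolute constant whenever necessary. Put
$$\ell_i=A_{ii},\qquad\beta=\sum\ell_i^2,\qquad\lambda=\beta/r .$$
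Note that $(A^2)_{ii}\le\ell_i$ and $A_{ij}^2\le\ell_i\ell_j$. For $s=\sigma+it$ with $0\le\sigma<1$, write
$$S(\xi)=\tfrac12(\xi'A\xi-\operatorname{tr}A),\qquad B(s)=A(I-sA)^{-1},\qquad\kappa=\frac1{1-\sigma},$$
$$m(s)=Ee^{sS(\varepsilon)},\qquad m_0(s)=Ee^{sS(Z)}=e^{-s\operatorname{tr}A/2}\det(I-sA)^{-1/2}.$$
With $y=(x-\operatorname{tr}A)/2$, we have to compare
$$P_\varepsilon=P(S(\varepsilon)\ge y)\qquad\text{and}\qquad P_0=P(S(Z)\ge y).$$

We begin with a concentration estimate. Let $\eta(\nu)$ be a vector of independent coordinates, each a sum of Poisson$(\nu)$ many fair signs. Put $b=0.09$.

**Lemma 3.1.** *Let $H$ be a real matrix with $\|H\|\le1$ and $R=\sum H_{ji}^2\ge C$. Suppose that the absolute values of its entries, and the squared norms of its rows and columns, are at most $\ell$. Define $|v|_\tau^2=\sum_j\sin^2(\tau(Hv)_j)$. For $0<|\tau|\le c/\ell$,*
$$E\exp(-b|\eta(b)|_\tau^2)\lesssim\Big(\frac{|\tau|^{-1}+|\tau|\ell}{\sqrt R}\Big)^{40}.$$

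*Proof.* The function $|\cdot|_\tau$ is even and subadditive. Let $p$ be a small constant, to be chosen below, and assume $R\ge1/p$ and $\tau^2\ell^2\le p$. Put $a(\nu)=|\tau|\sqrt{\nu R}/4$, and consider
$$\ell/(pR)\le\nu\le p/(\tau^2\ell).\tag{3.1}$$

For $X=H\eta(2\nu)$, direct calculation gives
$$E|X|^2=2\nu R,\quad\operatorname{Var}|X|^2\le8\nu^2R+2\nu\ell R,\quad E\sum X_j^4\le(12\nu\ell+2\ell^2)\nu R .$$
By the inequalities of Chebyshev and Markov, each of the events $|X|^2<\nu R$ and $\tau^2\sum X_j^4/3>\nu R/2$ has probability at most $10p$. Since $\sin^2z\ge z^2-z^4/3$, we get $P(|\eta(2\nu)|_\tau\le2a(\nu))\le20p$. The difference of two independent copies of $\eta(\nu)$ is distributed as $\eta(2\nu)$. Hence
$$\sup_vP(|v+\eta(\nu)|_\tau\le a(\nu))\le\sqrt{20p}.\tag{3.2}$$

Next, apply Khinchin's inequality given the Poisson counts. Since $\ell\le\nu R$, it yields $E|H\eta(\nu)|^{42}\lesssim(\nu R)^{21}$. Thus
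$$P(|\eta(\nu)|_\tau\ge ua(\nu))\lesssim u^{-42}.\tag{3.3}$$

Set $\nu_j=4^{-j}\min(b,p/(\tau^2\ell))$ and $a_j=a(\nu_j)$ for integers $j$. Take independent $\eta_j\sim\eta(\nu_j)$, and define
$$g_K=\sup_vP(|v+\eta_1+\dots+\eta_K|_\tau\le a_K)\quad(K\ge1),\qquad g_K=1\quad(K\le0).$$
Suppose $\nu_K\ge\ell/(pR)$, and let $V=v+\eta_1+\dots+\eta_{K-1}$. Split according to the least $j\ge1$ with $|V|_\tau\le a_{K-j}$. A given $j$ has probability at most $g_{K-j}$. If $j\ge2$, the event $|V+\eta_K|_\tau\le a_K$ requires $|\eta_K|_\tau\ge2^{j-2}a_K$. By (3.2) and (3.3),
$$g_K\le\sum_{j\ge1}g_{K-j}\min(\sqrt{20p},\,C4^{-21j}).$$
Choose $p$ so that $\sum_j4^{20j}\min(\sqrt{20p},C4^{-21j})\le1$. Then $g_K\le4^{-20K}$ by induction.

The vector $\eta(b)$ has $\eta_1+\dots+\eta_K$ as an independent summand. Take the largest $K$ with $\nu_K\ge\ell/(pR)+16u/(\tau^2R)$. We obtain
$$P(|\eta(b)|^2_\tau\le u)\lesssim\big[(1+u)(\ell+\tau^{-2})(1+\tau^2\ell)/R\big]^{20},$$
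the bound being trivial if $K\le0$. Integrate against $be^{-bu}du$. □

The next lemma is a version of the multiplicative inequality of Bentkus and Götze [3]. The symmetrization in its proof, and the use of such an inequality to bound integrals, are their ideas. For a small absolute constant $c_1$ put
$$L=c_1/\lambda,\qquad\omega(\tau)=(|\tau|^{-1}+\lambda|\tau|)/\sqrt r .$$

**Lemma 3.2.** *Let $\xi$ have independent real coordinates. Let $J$ be a set of indices with $\sum_{i\ne j\in J}A_{ij}^2\ge r/3$. Suppose that for $i\in J$ we have $\ell_i\le8\lambda$ and $\xi_i=\pm1$, each value with probability at least $1/10$. Put $\varphi(t,v)=Ee^{itS(\xi)+iv\cdot\xi}$. For all real vectors $v,v'$ and $0<|t-t'|\le L$,*
$$|\varphi(t,v)\varphi(t',v')|\lesssim\omega(t-t')^{20}.$$
*In particular, $|\varphi(t,v)|\lesssim\omega(t)^{20}$ for $0<|t|\le L$.*

*Proof.* A random partition shows that $J=J_1\cup J_2$ can be chosen so that $H=(A_{ji})_{j\in J_2,i\in J_1}$ has $R\ge r/12$.

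Write $\varphi(t,v)\overline{\varphi(t',v')}$ using independent copies $\xi,\tilde\xi$. Let $D=\{i\in J:\xi_i\ne\tilde\xi_i\}$. Indices of $J$ belong to $D$ independently, with probabilities in $[2b,1/2]$. Condition on $D$ and on both vectors outside $D$. On $D$ we then have $\xi=-\tilde\xi=V$, a vector of fair signs. With $\tau=t-t'$, the phase is $\tau V'AV/2$ plus an affine function of $V$.

Apply the Cauchy–Schwarz inequality, duplicating the signs in $D\cap J_1$. This gives
$$|\varphi(t,v)\varphi(t',v')|^2\le E\prod_{j\in D\cap J_2}|\cos(2\tau(H\vartheta)_j)|\le E\exp(-b|\vartheta|_{2\tau}^2).$$
Here $\vartheta$ is half the difference of the duplicated signs, extended by zero to $J_1$. In the last step we used $1-|\cos z|\ge\frac12\sin^2z$ and averaged over $D\cap J_2$.

The coordinates of $\vartheta$ are independent, and
$$0\le Ee^{iz\vartheta_i}\le e^{-b(1-\cos z)}.$$
The function $\exp(-b|\cdot|^2_{2\tau})$ is a compound Poisson characteristic function. By Fubini's theorem its expectation does not decrease when $\vartheta$ is replaced by $\eta(b)$. Apply Lemma 3.1 with $\ell=8\lambda$. □

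Put $t_0=\lambda^{-1/2}$ and $W(t)=(1+|t|\sqrt r)^{-10}$. In the next two lemmas we assume
$$\lambda\le\lambda_0,\qquad\sigma^2\kappa^2\lambda\le1,\tag{3.4}$$
where $\lambda_0\le1/8$ is a small absolute constant. In particular $1\le t_0\le L$.

**Lemma 3.3.** *Assume (3.4).*

(i) *Let $\xi$ be $\varepsilon$ with at most one coordinate multiplied by a number in $[-1,1]$. For complex vectors $v_1,\dots,v_k$, $0\le k\le4$, and $|t|\le t_0$,*
$$\Big|E\,e^{sS(\xi)}\prod_{j=1}^k(v_j\cdot\xi)\Big|\lesssim m_0(\sigma)W(t)\prod_{j=1}^k\sqrt\kappa\,|v_j| .$$

(ii) $\displaystyle\int_{t_0\le|t|\le L}|m(s)|\frac{dt}{|t|}\lesssim m_0(\sigma)\lambda r^{-5}$.

*Proof.* We have $e^{\sigma\xi'A\xi/2}=E_he^{h\cdot\xi}$ with $h\sim N(0,\sigma A)$. Completing the square gives
$$E[F(\xi)e^{\sigma S(\xi)}]=m_0(\sigma)\,E[\Psi(h)E^hF],\qquad h\sim N(0,\sigma B(\sigma)).\tag{3.5}$$
Here $E^h$ refers to the product law obtained by tilting $\xi$ with $e^{h\cdot\xi}$, and $\Psi(h)=e^{-|h|^2/2}E_\xi e^{h\cdot\xi}\le1$.

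Let $K=\{i:\ell_i\le8\lambda\}$. Since $\sum\ell_i(A^2)_{ii}\le\lambda r$, we have $\sum_{i\notin K}(A^2)_{ii}\le r/8$. The Gaussian quadratic form $Y=\sum_{i\in K}(A^2)_{ii}h_i^2$ has mean at most $\gamma r$ and eigenvalues at most $\gamma$, where $\gamma=8\sqrt\lambda$. Therefore $Ee^{Y/(4\gamma)}\le e^{r/2}$, and
$$P(Y>r/8)\le e^{-cr/\sqrt\lambda}.\tag{3.6}$$

If $Y\le r/8$, let $J$ consist of the indices in $K$ with $|h_i|\le1$, other than the modified coordinate. Then
$$\sum_{i\ne j\in J}A_{ij}^2\ge r-2(r/8+r/8+1)-\beta\ge r/3,$$
so Lemma 3.2 applies under $E^h$.

(i) Take a real $v$ with $\kappa|v|^2=1$, and put $G(u)=Ee^{sS(\xi)+iuv\cdot\xi}/m_0(\sigma)$. Lemma 3.2, (3.5) and (3.6) give $\sup_u|G|\lesssim W(t)^2$.

The inequality $\cosh z\le e^{z^2/2}$ and the same Gaussian integral give
$$Ee^{\sigma S(\xi)\pm v\cdot\xi}\le m_0(\sigma)e^{\kappa|v|^2/2}.$$
Thus $\sup|G^{(8)}|\lesssim1$. The Landau–Kolmogorov inequality
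$$\sup|G^{(k)}|\lesssim(\sup|G|)^{1-k/8}(\sup|G^{(8)}|)^{k/8}$$
proves (i) for equal real vectors. Polarization gives the general case.

(ii) Fix $h$ with $Y\le r/8$, and write $\varphi(t)=E^he^{itS}$. Consider $[U,2U]\cap[t_0,L]$ with $t_0\le U\le L$, and put $w=U\lambda/\sqrt r$. On this interval $|\varphi|\lesssim w^{10}$.

By Lemma 3.2, two points of the set $\{|\varphi|>Cu^{10}\}$ are at distance less than $1/(u\sqrt r)$ or greater than $u\sqrt r/\lambda$. For $u\lesssim w$ this set therefore has measure at most
$$\Big(1+\frac{U\lambda}{u\sqrt r}\Big)\frac1{u\sqrt r}\lesssim\frac{w}{u^2\sqrt r}.$$
Integrating over the levels, we find that the interval contributes at most $Cw^9/(U\sqrt r)=C\lambda w^8/r$ to $\int|\varphi|\,dt/t$. Sum over dyadic $U$, noting that $w\lesssim r^{-1/2}$. The exceptional $h$ contribute at most $e^{-cr/\sqrt\lambda}\log L\lesssim\lambda r^{-5}$. □

The Gaussian transform satisfies $2m_0'=(\operatorname{tr}B-\operatorname{tr}A)m_0$. An argument of Stein type gives a similar equation for $m$.

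**Lemma 3.4.** *Assume (3.4) and $|t|\le t_0$. Then $2m'=(\operatorname{tr}B-\operatorname{tr}A)m-\mathcal E$, where*
$$|\mathcal E(s)|\lesssim\|(I-sA)^{-1}\|\,\beta\kappa^2|s|(1+|s|)^2\,W(t)m_0(\sigma).\tag{3.7}$$
*If $\sigma\le1/2$, then also*
$$\Big|\mathcal E(s)-\frac{\beta s}{1-s}m(s)\Big|\lesssim\beta|s|^2(1+|s|)\,W(t)m_0(\sigma).\tag{3.8}$$

*Proof.* Let $U$ have density $\frac34(1-u^2)$ on $[-1,1]$. Integration by parts gives
$$E\varepsilon_if(\varepsilon_i)=Ef'(\varepsilon_i)-\tfrac13Ef'''(U).$$
Apply this to $(B\xi)_ie^{sS(\xi)}$ as a function of $\xi_i$. Sum over $i$ and use $B-sAB=A$. With $u_i=(A\xi)_i$, we obtain the equation with
$$\mathcal E=\sum_iE_i\Big[\Big\{B_{ii}(s\ell_i+s^2u_i^2)+(B\xi)_i\big(s^2\ell_iu_i+\tfrac13s^3u_i^3\big)\Big\}e^{sS(\xi)}\Big].$$
Under $E_i$, the vector $\xi$ is $\varepsilon$ with its $i$th coordinate replaced by $U$.

Put $\Gamma=\|(I-sA)^{-1}\|$. For the $i$th unit vector $e_i$ we have $|Ae_i|\le\sqrt{\ell_i}$, $|Be_i|\le\Gamma\sqrt{\ell_i}$ and $|B_{ii}|\le\Gamma\ell_i$. Now (3.7) follows from Lemma 3.3(i).

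If $\sigma\le1/2$, then $\Gamma,\kappa\le2$, and only the term $sB_{ii}\ell_iE_ie^{sS}$ needs further attention. We have $|B_{ii}-\ell_i|\le2|s|\ell_i$. The expectation of $e^{sS}$ with $\xi_i=w\varepsilon_i$ is even in $w$, with second derivative $E(s\ell_i+s^2u_i^2)e^{sS}$. Thus
$$|E_ie^{sS}-m|\lesssim\ell_i|s|(1+|s|)W(t)m_0(\sigma).$$
This bounds $\mathcal E-\beta sm$ as in (3.8). The remaining term $\beta s^2m/(1-s)$ satisfies the same bound. □

**Lemma 3.5.** *Let $0<\sigma\le L$. Let $\tilde m(\sigma+it)$ be integrable in $t$, with $\tilde m(\bar s)=\overline{\tilde m(s)}$. Then*
$$P_\varepsilon\le\frac1{2\pi}\int_{\mathbb R}\tilde m(s)e^{-sy}\frac{dt}s+Ce^{-\sigma y}\Big(\int_{-L}^L|m-\tilde m|\frac{dt}{|s|}+\frac1L\int_{\mathbb R}|\tilde m|\,dt\Big).$$

*Proof.* Put $k(u)=e^{-\sigma u}1_{u\ge0}$, so that $\hat k(t)=1/s$. Let $V$ have density proportional to $(\sin(v/4)/v)^4$. By symmetry of $V$,
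$$k(u)\le Ek(u-V/L)+P(|V|>L|u|).$$
The last probability is at most $CF(Lu)$, where
$$F(u)=\int_{-1}^1\frac{\sin^2((u-w)/2)}{(u-w)^2}\,dw .$$
Hence $k^+(u)=Ek(u-V/L)+CF(Lu)$ is a majorant of $k$. Its Fourier transform is supported in $[-L,L]$, and $|\hat k^+-1/s|\le\int(k^+-k)\lesssim1/L$. Apply Fourier inversion to
$$P_\varepsilon\le e^{-\sigma y}E\,e^{\sigma S(\varepsilon)}k^+(S(\varepsilon)-y).\qquad\square$$

From now on $\sigma$ is the Gaussian saddle point, defined by $\operatorname{tr}B(\sigma)=x$. Put
$$N=m_0(\sigma)e^{-\sigma y},\qquad\rho=m(\sigma)/m_0(\sigma),\qquad\delta=\sigma^2\kappa^2\beta .$$

**Lemma 3.6.** *If $\sigma\le1/2$, or if $A$ is a projection, then*
$$P_0\gtrsim\frac N{1+\sigma\kappa\sqrt r},\qquad1-\rho\gtrsim\min(\delta,1),\qquad\rho\lesssim\delta^{-1/8}.$$

*Proof.* In both cases $\kappa A/2\le B(\sigma)\le\kappa A$. After exponential tilting, $S(Z)-y$ has the law of $\frac12\sum b_j(Z_j^2-1)$, where the $b_j$ are the eigenvalues of $B(\sigma)$. Its standard deviation is $v\asymp\kappa\sqrt r$. The modulus of its characteristic function is at most $(1+\kappa^2t^2)^{-r/16}$. By the central limit theorem and Fourier inversion, its density is at least $c/v$ on $[0,v]$ when $r$ is large. Integration against $Ne^{-\sigma u}$ gives the first bound.

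By (3.5), $\rho=E\prod\psi(h_i)$, where
$$\psi(z)=e^{-z^2/2}\cosh z\le e^{-c\min(z^4,z^2)}\qquad(z\text{ real}).$$
Thus $\rho\le Ee^{-c\min(\Theta,\sqrt\Theta)}$ with $\Theta=\sum h_i^4$. Since $E\Theta\asymp\delta$ and $E\Theta^2\lesssim\delta^2$, the Paley–Zygmund inequality gives the second bound.

By Carbery and Wright [4], a nonnegative quartic polynomial in Gaussian variables satisfies $P(\Theta\le uE\Theta)\lesssim u^{1/4}$. Taking $u=\delta^{-1/2}$ gives the third bound. □

## 4. Arbitrary covariance: proof of Theorem 2.1

For $\sigma\le1/2$ we have $\sigma r\le2y\le2\sigma r$. It is therefore enough to prove the following.

**Proposition 4.1.** *There are absolute constants $C_1$ and $0<\sigma_0\le1/2$ such that $P_\varepsilon\le P_0$ whenever $C_1/r\le\sigma\le\sigma_0$.*

*Proof.* We choose a large $\delta_1$ in Case 1, then a small $\lambda_1\le\lambda_0$ in Case 2. The constants $\sigma_0$ and $C_1$ are chosen last.

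*Case 1: $\lambda\le\lambda_0$ and $\delta\ge\delta_1$.* Here $\sigma\sqrt r\ge1$. Use Lemma 3.5 with $\tilde m=0$, together with Lemma 3.3 and $|m(s)|\le\rho m_0(\sigma)$:
$$P_\varepsilon\lesssim N\Big(\frac1\sigma\int\min(\rho,W(t))\,dt+r^{-5}\Big)\lesssim N\Big(\frac{\sqrt\rho}{\sigma\sqrt r}+r^{-5}\Big).$$
By Lemma 3.6, $P_\varepsilon/P_0\lesssim\delta_1^{-1/16}+r^{-4}$. We fix $\delta_1$ large enough that $P_\varepsilon\le P_0$.

*Case 2: $\lambda\le\lambda_1$ and $\delta\le\delta_1$.* Put $g(s)=\frac12(s+\log(1-s))$. For $0\le\theta\le1$ define
$$m_\theta=m_0e^{\theta\beta g},\qquad P_\theta=\frac1{2\pi}\int m_\theta(s)e^{-sy}\frac{dt}s .$$
For a projection, $m_1$ corresponds to $\beta+\chi^2_{d-\beta}$. We shall show that the gain from $P_0$ to $P_1$ exceeds any loss from $P_1$ to $P_\varepsilon$.

Since $\delta\le\delta_1$, we have $m_\theta\asymp m_0$ on $[0,\sigma]$. The derivative of $\log|m_\theta(\sigma+it)|$ with respect to $t^2$ is at most $-r/(8(1+4t^2))$, because $\beta\le r/8$. Consequently, for $|u|\le|t|$ and large $r$,
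$$\Big|\frac{m_\theta(\sigma+it)}{m_\theta(\sigma+iu)}\Big|\le\Big(\frac{1+4u^2}{1+4t^2}\Big)^{r/32}\lesssim\frac{W(t)}{W(u)}.\tag{4.1}$$

By Lemma 3.4,
$$2(m/m_1)'=-\Big(\mathcal E-\frac{\beta s}{1-s}m\Big)\Big/m_1 .$$
Integrate from $0$ to $\sigma$, and then vertically. From (3.8) and (4.1),
$$|m(s)-m_1(s)|\lesssim\beta|s|^3(1+|s|)W(t)m_0(\sigma),\qquad|t|\le t_0 .$$
Apply Lemma 3.5 with $\tilde m=m_1$. By Lemma 3.3(ii) and (4.1), the range $|t|>t_0$ and the term with $1/L$ contribute $O(N\lambda/\sqrt r)$. Since $\lambda=\beta/r$,
$$P_\varepsilon\le P_1+C\frac{\beta N}{\sqrt r}\Big(\sigma^2+\frac1r\Big).\tag{4.2}$$

On the other hand, $-g(s)/s=s/4+O(|s|^2)$ on the line of integration. Thus
$$P_0-P_1=\frac{\beta e^{-\sigma y}}{2\pi}\int_0^1m_\theta(\sigma)\int\Big(\frac s4+O(|s|^2)\Big)\chi_\theta(t)\,dt\,d\theta,\tag{4.3}$$
where $\chi_\theta(t)=m_\theta(s)e^{-ity}/m_\theta(\sigma)$. We have
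$$e^{-rt^2}\le|\chi_\theta(t)|\le(1+4t^2)^{-r/32}.$$

At $t=0$ the first derivative of $\log\chi_\theta$ is $i\theta\beta g'(\sigma)$, and the second is real. The third derivative is $O(r)$ everywhere. So $|\arg\chi_\theta(t)|\lesssim\beta\sigma|t|+r|t|^3$. It follows that
$$\operatorname{Re}\int\chi_\theta\,dt\ge\frac c{\sqrt r}-C\frac{\beta\sigma+1}r,\qquad\Big|\int t\operatorname{Im}\chi_\theta\,dt\Big|\lesssim\frac{\lambda\sigma+1/r}{\sqrt r}.$$

Now $\beta\sigma/\sqrt r\le\sqrt{\delta_1\lambda_1}$. For $\lambda_1$ small enough, (4.3) gives
$$P_0-P_1\ge\frac{\beta N}{\sqrt r}\Big(c\sigma-C\sigma^2-\frac Cr\Big).$$
Together with (4.2), this yields $P_\varepsilon\le P_0$ if $\sigma_0$ is small and $C_1$ is large.

*Case 3: $\lambda>\lambda_1$.* The form $S(\varepsilon)=\sum_{i<j}A_{ij}\varepsilon_i\varepsilon_j$ is affine in each sign. Replacing the signs in this sum by normal variables does not decrease its moment generating function. The off-diagonal part of $A$ has norm at most $1$, so
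$$\log m(\sigma)\le\kappa\sigma^2(r-\beta)/4,\qquad\text{whereas}\quad\log m_0(\sigma)\ge\sigma^2r/4 .$$
For $\sigma_0\le\lambda_1/2$ we obtain $P_\varepsilon\le\rho N\le Ne^{-\lambda_1\sigma^2r/8}$. By Lemma 3.6 this is at most $P_0$ if $\sigma\sqrt r\ge z_0$, for a suitable constant $z_0$.

Suppose $\sigma\sqrt r<z_0$, so that $C_1/2\le y\le z_0\sqrt r$. The variances of $S(\varepsilon)$ and $S(Z)$ are $v^2=(r-\beta)/2$ and $v_0^2=r/2$. The classical Berry–Esseen theorem gives
$$P_0\ge1-\Phi(y/v_0)-C/v_0\ge z_1^{-2}$$
for a constant $z_1$. If $y\ge z_1v$, Chebyshev's inequality finishes the proof.

Otherwise we use the following known bound. For a symmetric matrix $M$ with zero diagonal, the standardized form $\varepsilon'M\varepsilon$ is within $C\|M\|/(\operatorname{tr}M^2)^{1/2}$ of the normal law in Kolmogorov distance (Götze and Tikhomirov [8]; Shao and Zhang [11]). Since $v\le(1-\lambda_1/2)v_0$,
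$$P_0-P_\varepsilon\ge\Phi(y/v)-\Phi(y/v_0)-\frac Cv\ge\frac{\Phi'(z_1)\lambda_1y/2-C}v .$$
This is nonnegative when $C_1$ is large. □

## 5. Projections: proof of Theorem 2.2

Now $r=d$ and $x=\kappa d$. By Proposition 4.1 we may assume $\sigma_0\le\sigma<1$. Then $\delta\asymp\beta\kappa^2$, and
$$|m_0(s)|=m_0(\sigma)(1+\kappa^2t^2)^{-d/4},\qquad P_0\gtrsim\frac N{\kappa\sqrt d}.\tag{5.1}$$
The new difficulty is that $\kappa$ is unbounded.

**Lemma 5.1.** *Under these assumptions and (3.4),*
$$\int_{-L}^L|m(s)-\rho m_0(s)|\frac{dt}{|s|}\lesssim m_0(\sigma)\frac\delta{\kappa d}.$$

*Proof.* By symmetry take $t\ge0$. Put $t_1=\sigma_0/10$.

*The range $t\le t_1$.* Regard $m/m_0$ as a function $\varrho$ of $w=s/(1-s)$. It extends analytically to $|\arg w|<\pi$. Let $h=AZ$ and $\Psi(h)=\prod\psi(h_i)$. By (3.5), $\varrho(w)=E\Psi(\sqrt w\,h)$ for $w>0$. Rescaling $h$ gives, for $a>0$,
$$\varrho(w/a)-1=E\big[a^{d/2}e^{(1-a)|h|^2/2}\{\Psi(\sqrt w\,h)-1\}\big].\tag{5.2}$$

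If $|\arg u|\le\pi/4$, then $|1+u|\le e^{\operatorname{Re}u}$. The product formula for $\cosh$ therefore shows that $|\psi(z)|\le1$ when $|\arg z^2|\le\pi/4$. In that sector we also have $|1-\psi(z)|\lesssim|z|^4$. So (5.2) extends analytically to $\operatorname{Re}a>0$, $|\arg w|<\pi/4$. For $a=e^{-i\gamma}$ it gives
$$|\varrho(we^{i\gamma})-1|\lesssim\beta|w|^2(\cos\gamma)^{-d/2-2}.\tag{5.3}$$

Put $\phi=\arctan(\kappa t)$ and $\gamma=(\phi-\pi/8)_+$. Then $w=e^{-i\gamma}s/(1-s)$ lies in the allowed sector. Since $\gamma\le3\phi/4$, concavity of $\log\cos$ gives $\cos\gamma\ge(\cos\phi)^{3/4}$. Hence
$$|m(s)-m_0(s)|\lesssim m_0(\sigma)\,\delta\,(1+\kappa^2t^2)^{-d/16}.$$
In particular $1-\rho\lesssim\delta$.

With $\gamma=0$, (5.3) also gives $|m/m_0-1|\lesssim\delta$ on the disc of radius $t_1/\kappa$ about $\sigma$. Use Cauchy's estimate for $\kappa t\le t_1/2$, and the preceding bound otherwise. We get
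$$|m(s)-\rho m_0(s)|\lesssim m_0(\sigma)\,\delta\kappa t\,(1+\kappa^2t^2)^{-d/16},\qquad t\le t_1 .$$
The integral of the right side has the required order.

*The range $t_1\le t\le t_0$.* Integrate $2(m/m_0)'=-\mathcal E/m_0$ along the segment $\theta s$, $0\le\theta\le1$. On this segment $|1-\theta s|\gtrsim1$. Put $\kappa_\theta=(1-\theta\sigma)^{-1}$ and substitute $q=\theta\kappa_\theta/\kappa$. Then $q\le\theta$ and $\kappa_\theta^2\,d\theta=\kappa\,dq$. By (3.7),
$$|m(s)-m_0(s)|\lesssim m_0(\sigma)\,\beta\kappa t^4\int_0^1\Big(\frac{1+q^2\kappa^2t^2}{1+\kappa^2t^2}\Big)^{d/4}W(qt)\,dq .$$

For $q\ge1/2$ the integrand is $O((t\sqrt d)^{-10})$. For $q\le1/2$ the fraction is at most $1-c$, and also at most $(1+qt)^2/t^2$. The integrand is then at most $(1-c)^{d/4-5}t^{-10}$. Therefore
$$|m(s)-m_0(s)|\lesssim m_0(\sigma)\,(\delta/\kappa)\,d^{-5}t^{-6}.$$
By (5.1), the term $(1-\rho)|m_0|$ has integral $O(m_0(\sigma)\delta e^{-cd}/\kappa)$ over this range. Both bounds suffice.

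*The range $t_0\le t\le L$.* By Lemma 3.3(ii) and (5.1), the contribution is $O(m_0(\sigma)\lambda)$. Finally, $\lambda\asymp\delta/(\kappa^2d)$. □

*Proof of Theorem 2.2.* Let $\delta_2\ge1$ be a constant to be chosen. Suppose first that $\delta\le2\delta_2$. Then (3.4) holds for large $d$. Apply Lemma 3.5 with $\tilde m=\rho m_0$. By Lemma 5.1, (5.1) and Lemma 3.6,
$$\frac{P_\varepsilon}{P_0}\le\rho+\frac{C\delta}{\sqrt d}\le1-c\min(\delta,1)+\frac{C\delta}{\sqrt d}.$$
This is at most $1$ if $d$ is large in terms of $\delta_2$.

Now let $\delta>2\delta_2$, and put $k=\lfloor\delta/\delta_2\rfloor$. Replace each $\varepsilon_i$ by $\xi_i=(\varepsilon_{i1}+\dots+\varepsilon_{ik})/\sqrt k$. The form $\xi'A\xi$ is again a form in signs, given by a projection of rank $d$. We mark its parameters with a star. Then $\beta^*=\beta/k$, so $\delta_2\le\delta^*\le2\delta_2$.

For $f(u)=(u-y+1)_+^4$ we claim that
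$$P_\varepsilon\le Ef(S(\varepsilon))\le Ef(S(\xi)).\tag{5.4}$$
This is a comparison of the kind used by Eaton [5] and Pinelis [9]. As a function of one coordinate, $S$ is a convex quadratic $p$, and
$$(f\circ p)''''=f''''p'^4+6f'''p'^2p''+3f''p''^2\ge0 .$$
So $f\circ p$ lies above its cubic Hermite interpolant at $\pm1$. The first three moments of $\xi_i$ and $\varepsilon_i$ agree. Replacing one coordinate at a time proves (5.4).

By Fourier inversion,
$$Ef(S(\xi))=\frac{24}{2\pi}\int m^*(s)e^{-s(y-1)}s^{-5}\,dt .$$
Use Lemma 5.1 for $|t|\le L^*$, and $|m^*(s)|\le m_0(\sigma)$ elsewhere. This gives
$$P_\varepsilon\lesssim N\Big(\frac{\rho^*}{\kappa\sqrt d}+\frac{\delta_2}{\kappa d}+(\lambda^*)^4\Big).$$
Here $\lambda^*\lesssim\delta_2/(\kappa^2d)$. By Lemma 3.6 and (5.1),
$$P_\varepsilon/P_0\le C\big(\delta_2^{-1/8}+\delta_2d^{-1/2}\big),$$
where $C$ does not depend on $\delta_2$. Choose first $\delta_2$, and then the lower bound for $d$, so that the right side is at most $1$. □

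## References

[1] Bakirov, N. K. and Székely, G. J. (2006). Student's $t$-test for Gaussian scale mixtures. *J. Math. Sci.* **139** 6497–6505.

[2] Bentkus, V. and Dzindzalieva, D. (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli* **21** 1231–1237.

[3] Bentkus, V. and Götze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. *Probab. Theory Related Fields* **109** 367–416.

[4] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

[5] Eaton, M. L. (1970). A note on symmetric Bernoulli random variables. *Ann. Math. Statist.* **41** 1223–1226.

[6] Eaton, M. L. and Efron, B. (1970). Hotelling's $T^2$ test under symmetry conditions. *J. Amer. Statist. Assoc.* **65** 702–711.

[7] Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

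[8] Götze, F. and Tikhomirov, A. (2002). Asymptotic distribution of quadratic forms and applications. *J. Theoret. Probab.* **15** 423–475.

[9] Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* **22** 357–368.

[10] Pinelis, I. (2012). An asymptotically Gaussian bound on the Rademacher tails. *Electron. J. Probab.* **17**, no. 35.

[11] Shao, Q.-M. and Zhang, Z.-S. (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* **47** 61–108.

[12] Székely, G. J. (2006). Student's $t$-test for scale mixture errors. *IMS Lecture Notes Monogr. Ser.* **49** 9–15. arXiv:math/0610838.
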